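# THE SIGN CONSTRAINTS IN THE DISCRETE FARKAS LEMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb N^{m\times n}$, $b\in\mathbb N^m$ and $N=\prod_i(b_i+1)$. Lasserre's discrete Farkas lemma decides whether $Ax=b$ is solvable in $\mathbb N^n$ by a totally unimodular system with one block of variables per column of $A$. It needs fewer than $N^2$ variables, all constrained to be nonnegative. We determine how far these sign constraints can be removed. Fix $m$, let $b=(B,\dots,B)$, and let $A$ contain every possible column. Then every totally unimodular system with such a block structure has $N^{2-o(1)}$ sign constraints or $N^{\Omega(\log\log N)}$ variables. Both alternatives are sharp, since $N^{O(\log\log N)}$ variables and no sign constraint always suffice. The bound extends to integral systems with subdeterminants $N^{o(1)}$, and we give a version for growing $m$.

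## 1. Introduction

Let $A\in\mathbb N^{m\times n}$ have columns $A_1,\dots,A_n$, let $b\in\mathbb N^m$, and put $N:=\prod_i(b_i+1)$. By the *discrete Farkas lemma* of Lasserre [9, Theorem 2.1], $Ax=b$ is solvable in $\mathbb N^n$ exactly when

$$z^b-1=\sum_{j=1}^nQ_j(z)\,(z^{A_j}-1)\tag{1.1}$$

for some polynomials $Q_j$ with *nonnegative* coefficients. Comparing coefficients gives a totally unimodular linear program, from which [9] derives a description of the integer hull. As observed in [9, §2.2], (1.1) is a membership problem for a binomial ideal, apart from the sign condition. Can a better identity do without that condition, or impose it on only a few coefficients?

Lower bounds on extended formulations of knapsack polytopes, such as those of Pokutta and Van Vyve [12] and the recent exponential bounds of [17], do not settle this. They count the inequalities needed to describe the integer hull, whereas feasibility can be decided with no inequality at all (Proposition 2.2).

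The question belongs instead to the theory of monotone span programs and monotone linear programs, for which see Karchmer and Wigderson [8] and Oliveira and Pudlák [10]. The closest result is due to Potechin [13]. He showed that an undirected monotone switching network deciding reachability in digraphs on $v$ nodes has size $v^{\Omega(\log v)}$. Robere, Pitassi, Rossman and Cook [14] and Pitassi and Robere [11] extended this to arbitrary monotone span programs.

However, in those results the arcs of the digraph are switched on independently. In the digraph behind (1.1), all translates of an arc are switched on together, and the steps of a path commute. The usual encoding of a digraph as $Ax=b$ makes $N$ exponential in $v$. We know of no earlier lower bound for the present problem that is superpolynomial in $N$, even for monotone formulas.

**Contribution.** We consider linear systems which, like (1.1), have a block of variables for each column of $A$, and which remain correct when columns are deleted together with their blocks. We call them *disaggregations*. Let $b=(B,\dots,B)$ with $m$ fixed, and let $A$ contain every possible column. We prove that every totally unimodular disaggregation has

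$$N^{2-o(1)}\ \text{ sign constraints}\qquad\text{or}\qquad N^{\Omega(\log\log N)}\ \text{ variables}.$$

The system (1.1) attains the first bound, and a divide-and-conquer system with no sign constraint attains the second. So saving a factor $N^\epsilon$ in the sign constraints is as expensive as removing all of them, up to a constant in the exponent.

When $m$ may grow, the least size of a totally unimodular disaggregation without sign constraints is $N^{\Theta(\log\min\{B,\log N\})}$ for large $B$. For the knapsack equation, a Farkas lemma by membership in binomial ideals, of degree polynomial in $B$, needs $\Theta(\log\log B)$ indeterminates, where (1.1) uses one. For general integral systems our lower bounds lose a factor $\Delta^2$, where $\Delta$ is the largest subdeterminant. They say nothing about systems with very large subdeterminants.

We follow Potechin's strategy of testing the system against functions whose Fourier coefficients agree in low order. Such functions are closely related to the Nullstellensatz designs of Buss and Pitassi [2]. Here the order of a coefficient is the *rank* of a matrix, and the main new ingredient is Lemma 3.4, which raises this rank by one. To count sign constraints we also use pseudo-distributions as in Chan, Lee, Raghavendra and Steurer [3], and a decomposition of rectangles in the spirit of Göös, Lovett, Meka, Watson and Zuckerman [6].

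## 2. Notation and preliminary results

A prime denotes transposition, and $\log$ is the logarithm to base 2. We assume that $b\ne0$ and that the columns of $A$ are distinct, nonzero and at most $b$, so that $n<N$. The *master matrix* of $b$ has all $N-1$ such vectors as columns. A set $J\subseteq\{1,\dots,n\}$ is *feasible* if $b$ is a nonnegative integral combination of the $A_j$, $j\in J$.

### 2.1. Disaggregations

The following definition takes its name from [9].

**Definition 2.1.** A *disaggregation* of $(A,b)$ is a system

$$\mathrm Mq=r;\qquad q_e\ge0\quad(e\in S);\qquad q\in\mathbb R^s,\tag{2.1}$$

with $\mathrm M,r$ integral, whose variables are partitioned into blocks $0,1,\dots,n$. It is required that a set $J$ be feasible if and only if (2.1) has a solution that vanishes outside the blocks $J\cup\{0\}$.

We write $\sigma:=|S|$, and we let $\Delta$ be the largest absolute value of a subdeterminant of $[\mathrm M\ r]$. The disaggregation is *totally unimodular* if $\Delta=1$.

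### 2.2. Discussion

(a) Identity (1.1) asks for a unit flow from $0$ to $b$ along arcs $\alpha\to\alpha+A_j$. Only the nodes $0\le\alpha\le b$ are needed. It is therefore a disaggregation with $s=\sigma\le nN<N^2$ and $\Delta=1$.

(b) The data $\mathrm M,r$ may depend on $A,b$ in any way, and the system need not describe the integer hull. Arbitrary inequalities are covered by slack variables in block 0, so $\sigma$ is simply the number of inequalities. Any recipe that builds the $j$-th block from $A_j$ and $b$ alone, and the rest of the system from $b$ alone, gives a disaggregation of the master matrix.

(c) Take an undirected graph with two terminals, whose edges are partitioned into blocks. Suppose that the edges in the blocks $J\cup\{0\}$ connect the terminals exactly when $J$ is feasible. This is a *monotone switching network* for feasibility. Its flow equations, for any orientation, form a disaggregation with $\sigma=0$ and $\Delta=1$.

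### 2.3. Preliminary results

The upper bound combines Savitch's recursion [15] with the support argument of Eisenbrand and Shmonin [5].

**Proposition 2.2.** *Every $(A,b)$ has a disaggregation with $\sigma=0$, $\Delta=1$ and $s\le n(2N)^{\lceil\log\log N\rceil}$. If $b=(B,\dots,B)$, there is also one with $\sigma=0$, $\Delta=1$ and $s\le2N^{3\log B+12}$. Both come from series-parallel networks.*

*Proof.* Let $J$ be feasible, and take a solution $x$ of minimal support in $J$. The subset sums of the columns in the support lie between $0$ and $b$, and they are distinct. Indeed, otherwise two disjoint nonempty subsets $I_1,I_2$ have equal sums. Subtracting $\min_{j\in I_1}x_j$ on $I_1$ and adding it on $I_2$ then reduces the support. Hence the support has at most $\log N$ elements.

Let $G_0(0)$ be one edge in block 0. For $\beta\ne0$, let $G_0(\beta)$ have one edge in block $j$ between its terminals for each $j$ with $\beta\in\mathbb NA_j$. Let $G_{l+1}(\beta)$ be the parallel connection, over $0\le\alpha\le\beta$, of the series connections of $G_l(\alpha)$ and $G_l(\beta-\alpha)$. Then $G_l(b)$ has at most $n(2N)^l$ edges, and it decides feasibility once $2^l\ge\log N$.

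For the second bound, let $G(0):=G_0(0)$. For $\beta\neq0$, give $G(\beta)$ one parallel branch for each decomposition $\beta=\alpha^1+A_j+\alpha^2$ with $\alpha^1,\alpha^2\in\mathbb N^m$ of $\ell_1$-norm at most $\|\beta\|_1/2$. The branch consists of $G(\alpha^1)$, an edge in block $j$, and $G(\alpha^2)$ in series. Every nonempty sum of columns can be split in this way, so $G(b)$ decides feasibility.

There are at most $N(\beta)^2$ branches, where $2\le N(\beta):=\prod_i(1+\beta_i)\le(1+\|\beta\|_1/m)^m$. So the number of edges plus one grows by a factor at most $N(\beta)^3$ at each level, and

$$s\le2\prod_{l\ge0}(1+2^{-l}B)^{3m}\le2\,(1+B)^{3m(\log B+4)}.\qquad\square$$

The number $\Delta$ enters our lower bound only through the next, standard, fact.

**Proposition 2.3.** *Let (2.1) be a disaggregation.*

(a) *If $J$ is feasible, then (2.1) has a solution with $\|q\|_\infty\le\Delta$ that vanishes outside the blocks $J\cup\{0\}$.*

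(b) *If $J$ is infeasible, then there is $y$ with $y'r=-1$ such that $\tau:=\mathrm M'y$ has the following properties. First, $\|\tau\|_\infty\le\Delta$. Second, $\tau_e\ge0$ for all $e$ in the blocks $J\cup\{0\}$, with equality if $e\notin S$.*

*Proof.* (a) Write each free variable as a difference of two nonnegative ones, take a basic solution, and apply Cramer's rule.

(b) By the ordinary Farkas lemma, the vectors $y$ with $y'r=-1$ and the second property form a nonempty polyhedron. A minimal face of it is an affine space

$$\{y\mid y'r=-1;\ y'\mathrm M_e=0\ (e\in I)\},$$

where $r$ and the columns $\mathrm M_e$, $e\in I$, are linearly independent [16, §8.5]. Complete them to a basis of the column space of $[\mathrm M\ r]$ using columns of $\mathrm M$. Choose $y$ in the face so that it also vanishes on the added columns. Then $-\tau_e$ is the coefficient of $r$ in the expansion of $\mathrm M_e$ in this basis, and Cramer's rule applies. $\square$

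## 3. Main result

**Theorem 3.1.** *Let $b=(B,\dots,B)\in\mathbb N^m$, let $A$ be its master matrix, and put $\Lambda:=\log\min\{B,\log N\}$.*

(a) *For every $\epsilon\in(0,1)$ there is $\Lambda_0$ such that, for all $m,B$ with $\Lambda\ge\Lambda_0$, every disaggregation of $(A,b)$ satisfies*

$$\sigma\Delta^2\ge N^{2-\epsilon}\qquad\text{or}\qquad s\Delta^2\ge N^{\epsilon\Lambda/600}.$$

(b) *If $m$ is fixed and $B$ is large enough, then every disaggregation of $(A,b)$ satisfies*

$$\sigma\Delta^2\ge N^{2-150/\log\log N}\qquad\text{or}\qquad s\Delta^2\ge N^{(\log\log N)/80}.$$

The matching upper bounds are $\sigma<N^2$ from §2.2(a), and $s\le N^{O(\Lambda)}$ with $\sigma=0$ from Proposition 2.2.

In §3.1 we state a proposition about sums of vectors over a finite field. We deduce the theorem from it in §3.2, and we prove the proposition in §3.3 and §3.4.

### 3.1. A signed measure

Fix integers $C,k,d$ and a prime $p$ with

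$$C\ge4,\qquad k=4\cdot9^C+1,\qquad p>k,\qquad d\ge k^4.\tag{3.1}$$

Put $\mathbb F:=\mathbb Z/p\mathbb Z$, $\zeta:=\mathrm e^{2\pi\mathrm i/p}$, and

$$V:=p^d,\qquad L:=25k^2,\qquad K:=p^{kL}\le V^{25/k}.$$

The rows of matrices $U,W,Z$ are written $u_i,w_i,z_i$, and $\langle\cdot,\cdot\rangle$ is the entrywise scalar product.

Let $\mathcal E_D$ be the set of matrices in $\mathbb F^{k\times D}$ whose $k$ rows sum to zero. A *measure* on $\mathcal E_D$ is a real function on $\mathcal E_D$, of arbitrary sign, and its *mass* is the sum of its values.

Let $U\in\mathcal E_d$ and $\Xi\in\mathbb F^{d\times L}$ be independent and uniformly distributed. For a measure $\mu$ on $\mathcal E_L$ and real functions $f,g$, define

$$\mu[f,g]:=|\mathcal E_L|\ \mathbb E\big[\mu(U\Xi)\,f(U)\,g(\Xi)\big].$$

**Proposition 3.2.** *There are a set $Y\subset\mathbb F^L$ and a measure $\nu$ on $\mathcal E_L$ of mass at least 1 with the following properties.*

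(a) *No $k$ elements of $Y$, with repetitions allowed, sum to zero.*

(b) *Let $u\in\mathbb F^d$ and $|f|,|g|\le1$. Suppose that $f(U)=0$ unless $u$ is a row of $U$, and that $g(\Xi)=0$ whenever $u\Xi\in Y$. Then $|\nu[f,g]|\le V^{-C/2}$.*

(c) *If $0\le f,g\le1$, then $\nu[f,g]\ge-V^{-2+7/C}$.*

Thus $\nu$ imitates a distribution on $k$-tuples from $Y$ with sum zero, although there is no such tuple.

### 3.2. Proof of Theorem 3.1

Let $C\ge4$, $k=4\cdot9^C+1$ and $0<\eta\le1/20$, and suppose that $k^{m+k^4}\le N^\eta$. We will show that

$$\sigma\Delta^2\ge N^{2-7/C-14\eta}\qquad\text{or}\qquad s\Delta^2\ge N^{C/4}.\tag{3.2}$$

*Choice of $p$ and $d$.* Let $d_0:=\lceil k^4/m\rceil$ and $d:=md_0$. Then $\max\{m,k^4\}\le d\le m+k^4$, so $k^d\le N^\eta$.

Define the real number $p_0>0$ by $B=(k+1)^3(kp_0)^{d_0}$. As $2(k+1)^3\le k^4$, we have

$$k^{20d}\le N\le(2B)^m\le k^{5d}p_0^d.$$

Hence $p_0\ge k^{15}$. Choose a prime $p\in[p_0/2,p_0]$. Then (3.1) holds, and

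$$V\ge N^{1-6\eta},\qquad B\ge(k+1)^2R,\quad\text{where }R:=(k+1)(kp)^{d_0}.$$

*Encoding.* Represent $u\in\mathbb F^d$ by $d$ digits in $\{0,\dots,p-1\}$. Cut them into $m$ groups of $d_0$ digits, and read each group as a number in base $kp$. This defines $[u]\in\mathbb N^m$. No carry occurs when $k$ such codes are added.

For $U\in\mathcal E_d$ every digit of $\sum_i[u_i]$ is a multiple of $p$, so this sum takes at most $k^d$ values. The matrix $U$ has linear rank $k-1$ with probability at least $1-p^k/V\ge1/2$. Hence there are a vector $\beta$ and a set $\mathcal U_0\subset\mathcal E_d$ of probability at least $1/(2k^d)$ on which $U$ has rank $k-1$ and $\sum_i[u_i]=\beta$.

Write $b-(k+1)\beta=k\gamma+\iota^*$ with $\gamma\in\mathbb Z^m$ and $\iota^*\in\{0,\dots,k-1\}^m$. Define the *items*

$$a(u,\iota):=\gamma+\iota+(k+1)[u],\qquad u\in\mathbb F^d,\quad\iota\in\{0,1\}^m.$$

They are pairwise distinct. In every coordinate,

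$$\gamma\le a(u,\iota)<\gamma+R,\qquad k\gamma\le B<k\gamma+R,\qquad\gamma>kR.$$

So the items are columns of $A$, and a sum of items can equal $b$ only if it has exactly $k$ terms. Reducing modulo $k+1$ shows that

$$\sum_{i=1}^ka(u_i,\iota_i)=b\iff\sum_i\iota_i=\iota^*\ \text{ and }\ \sum_i[u_i]=\beta.\tag{3.3}$$

The last equation implies $\sum_iu_i=0$ in $\mathbb F^d$.

*Certificates.* Fix $\iota_1,\dots,\iota_k\in\{0,1\}^m$ with sum $\iota^*$. For $U\in\mathcal U_0$, the items $a(u_i,\iota_i)$ form a feasible set by (3.3). Let $q(U)$ be the solution given by Proposition 2.3(a), and put $q(U):=0$ for $U\notin\mathcal U_0$.

For each $\Xi$, let $J(\Xi)$ be the set of items $a(u,\iota)$ with $u\Xi\in Y$. It is infeasible by (3.3) and Proposition 3.2(a). Let $\tau(\Xi)$ be given by Proposition 2.3(b). Then

$$\sum_eq_e(U)\,\tau_e(\Xi)=-\mathbf 1_{\mathcal U_0}(U)\qquad\text{for all }U,\Xi.$$

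For fixed $U\in\mathcal U_0$, the matrix $U\Xi$ is uniform on $\mathcal E_L$. Since $\nu$ has mass at least 1, it follows that

$$\sum_e\nu[q_e,\tau_e]\le-\frac1{2k^d}.\tag{3.4}$$

Write $\tau_e=\tau_e^1+\tau_e^0$, where $\tau_e^1(\Xi)$ equals $\tau_e(\Xi)$ if the block of $e$ is in $J(\Xi)\cup\{0\}$, and equals zero otherwise.

If $e\notin S$, then $\tau^1_e=0$. If $e\in S$, then $q_e$ and $\tau^1_e$ take values in $[0,\Delta]$, so Proposition 3.2(c) applies to them after scaling.

Next, $q_e$ or $\tau_e^0$ vanishes identically unless $e$ lies in the block of an item $a(u,\iota)$. In that case Proposition 3.2(b) applies to $q_e/\Delta$ and $\tau^0_e/\Delta$. Thus (3.4) gives

$$\Delta^2\big(\sigma V^{-2+7/C}+sV^{-C/2}\big)\ge\frac1{2k^d}\ge2N^{-2\eta}.$$

Together with $V\ge N^{1-6\eta}$ and $\eta\le1/20$, this proves (3.2).

*Part* (a). Take $\eta:=\epsilon/20$ and the largest $C$ with $k\le2^{\epsilon\Lambda/40}$. Then $k^m\le N^{\epsilon/40}$, and for large $\Lambda$,

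$$k^{k^4}\le2^{(\log N)^{1/8}}\le N^{\epsilon/40}.$$

For large $\Lambda$ we also have $C\ge\epsilon\Lambda/150$ and $7/C\le3\epsilon/10$. Now apply (3.2).

*Part* (b). Take the largest $C$ with $k\le(\log N)^{1/6}$, and let $\eta:=(m+k^4)\log k/\log N$. Then $\eta=o(1/\log\log N)$, and $C\ge(\log\log N)/20$ for large $B$. Again apply (3.2). $\square$

### 3.3. Monic vectors

A vector over $\mathbb F$ is *monic* if it is nonzero and its first nonzero entry is 1. Because $k<p$, no $k$ monic vectors sum to zero: consider the first coordinate in which one of them is nonzero. We now build measures whose Fourier coefficients of low rank do not reveal this fact.

The *transform* of a measure $\mu$ on $\mathcal E_D$ is

$$\widehat\mu(W):=\sum_Z\mu(Z)\,\zeta^{\langle W,Z\rangle},\qquad W\in\mathbb F^{k\times D}.$$

Two matrices $W$ are in the same *class* if they differ by adding one vector to every row. A function $F$ is a transform if and only if it is constant on classes and $F(-W)=\overline{F(W)}$. Both conditions will be evident in the constructions below.

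We say that $\widehat\mu$ is *monic at $i$* if $\mu(Z)=0$ unless $z_i$ is monic. By Fourier inversion, this holds if and only if, for all fixed values of the other rows, $\widehat\mu$ is a linear combination of the functions $w_i\mapsto\zeta^{\langle w_i,y\rangle}$ with $y$ monic.

Let $\operatorname{rk}W$ be the dimension of the affine hull of the rows of $W$. Equivalently, it is the dimension of the column space modulo constant vectors. Let $\operatorname{rk}_hW$ be the least value of $\operatorname{rk}$ that can be reached by deleting at most $h$ rows.

**Definition 3.3.** An *$(h,t)$-family of width $D$* consists of transforms $F_T$ on $\mathbb F^{k\times D}$, one for each $T\subseteq\{1,\dots,k\}$ with $|T|\le h$, such that

- $F_T$ is monic at every $i\in T$, and
- $F_T(W)=F_\emptyset(W)$ whenever $\operatorname{rk}_hW\le t$.

We write $\|F\|:=\max_{T,W}|F_T(W)|$.

Let $4h<k$ and $|T|\le h$. Call $W$ *$T$-light* if its rows become equal after deleting those in $T$ and at most $h$ others. The common row then occurs more than $k/2$ times outside $T$. Let $\overline W$, with rows $\overline w_i$, be obtained by subtracting it from every row. Neither $T$-lightness nor the common row depends on the rows in $T$. The same notation applies to a single column.

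A first family is easy to find. Let $\rho$ be the uniform distribution on the monic vectors of $\mathbb F^D$, where $D\ge1$, and let $\widehat\rho(w):=\sum_y\rho(y)\zeta^{\langle w,y\rangle}$. Put

$$F_T(W):=\begin{cases}\prod_{i=1}^k\widehat\rho(\overline w_i)&\text{if $W$ is $T$-light,}\\ 0&\text{otherwise.}\end{cases}\tag{3.5}$$

For $i\in T$, the row $w_i$ enters only through the factor $\widehat\rho(\overline w_i)$, so $F_T$ is monic at $i$. If $\operatorname{rk}_hW=0$, then $W$ is $T$-light for all $T$. Thus (3.5) is an $(h,0)$-family with $\|F\|=F_\emptyset(0)=1$.

We write a matrix of width $D+1$ as $(\alpha,W)$, where $\alpha$ is its first column.

**Lemma 3.4.** *Let $1\le h<k/4$, and let $F$ be a $(3h,t)$-family of width $D$. Then there is an $(h,t+1)$-family $F^+$ of width $D+1$ such that $\|F^+\|\le2p^{t+1}9^h\|F\|$ and*

$$F^+_\emptyset(\alpha,W)=F_\emptyset(W)\qquad\text{whenever }\operatorname{rk}(\alpha,W)\le t+1.\tag{3.6}$$

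*Proof.* Lightness refers to the parameter $h$. If $\alpha$ is constant apart from at most $2h$ entries, put

$$\Phi(\alpha,W):=\sum_{I\subseteq\operatorname{supp}\overline\alpha}\ \prod_{i\in I}(1-\zeta^{\overline\alpha_i})\prod_{i\notin I}\zeta^{\overline\alpha_i}\cdot F_I(W).$$

The coefficients of the $F_I$ sum to 1, and their absolute values sum to at most $9^h$.

For $|T|\le h$, let $\Gamma_T(\alpha,W):=\Phi(\alpha,W)-F_T(W)$ if $\alpha$ is $T$-light, and $\Gamma_T(\alpha,W):=0$ otherwise. Define

$$F_T^+(\alpha,W):=F_T(W)+p^{\,t+1-D}\sum_{\lambda\in\mathbb F^D}\Gamma_T(\alpha+W\lambda,\,W).$$

Then $\|F^+\|\le(1+p^{t+1}(9^h+1))\|F\|$, which gives the stated bound.

*The first condition.* Fix $i\in T$ and all rows other than the $i$-th. A monic vector of width $D+1$ is either $(0,y)$ with $y$ monic, or $(1,y)$ with $y$ arbitrary. So we must show that $F_T^+$ has the form

$$\varphi(w_i)+\zeta^{\alpha_i}\psi(w_i),\tag{3.7}$$

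where $\varphi$ is a combination of the $\zeta^{\langle w_i,y\rangle}$ with $y$ monic, and $\psi$ is arbitrary.

The function $F_T$ has this form. Whether $\alpha$ is $T$-light does not depend on $\alpha_i$. If it is, we may sum over $I\subseteq\operatorname{supp}\overline\alpha\cup\{i\}$ in the definition of $\Phi$, since any added terms vanish. This range does not depend on $\alpha_i$.

A term with $i\notin I$ is $\zeta^{\alpha_i}$ times a function of $w_i$. A term with $i\in I$ is a combination of $F_I$ and $\zeta^{\alpha_i}F_I$, and $F_I$ is monic at $i$. Hence $\Gamma_T$ has the form (3.7). This form is preserved by the substitution $\alpha_i\mapsto\alpha_i+w_i\lambda$, so $F_T^+$ has it too.

*The second condition.* Suppose that $(\alpha,W)$ has $\operatorname{rk}$ at most $t+1$ after deleting a set $I_0$ of at most $h$ rows.

If $\operatorname{rk}_{3h}W\le t$, then all the $F_I(W)$ coincide. So $\Gamma_T(\cdot,W)=0$ and $F_T^+(\alpha,W)=F_\emptyset(W)$.

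Otherwise, the rows of $W$ outside $I_0$ have an affine hull of dimension exactly $t+1$, and deleting $2h$ further rows does not change this hull. Adjoining $\alpha$ does not increase the dimension, so $\alpha_i$ is an affine function of $w_i$ for $i\notin I_0$. Therefore the set

$$\mathcal L:=\{\lambda\mid\alpha+W\lambda\text{ is constant outside }I_0\}$$

has exactly $p^{D-t-1}$ elements.

We claim that $\alpha+W\lambda$ is $T$-light if and only if $\lambda\in\mathcal L$. The "if" part is clear. Conversely, suppose that it is $T$-light, and pick $\lambda_0\in\mathcal L$. Then $W(\lambda-\lambda_0)$ is constant outside $I_0$ and at most $2h$ further rows. As deleting those rows does not change the affine hull, it is constant outside $I_0$. Thus $\lambda\in\mathcal L$.

By the claim,

$$F_T^+(\alpha,W)=\frac1{|\mathcal L|}\sum_{\lambda\in\mathcal L}\Phi(\alpha+W\lambda,W),$$

which does not depend on $T$.

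Finally, if $\operatorname{rk}(\alpha,W)\le t+1$, we can take $I_0=\emptyset$. Each $\alpha+W\lambda$ in the last sum is then constant, so each term equals $F_\emptyset(W)$. Hence (3.6) holds in both cases. $\square$

For $0\le j\le2C$, let $H_j\subset\mathbb F^L$ be the space of vectors supported on the coordinates $j+1,\dots,2C+1$. For a measure $\mu$ on $\mathcal E_L$ and a nonconstant column $\ell\in\mathbb F^k$, the *$\ell$-marginal* of $\mu$ is its image under $Z\mapsto\ell'Z$.

**Lemma 3.5.** *There are measures $\mu^c$ and $\mu^c_{j,T}$ on $\mathcal E_L$, for $0\le j\le c\le2C$ and $|T|\le3^j$, of mass 1 and with transforms bounded by $p^k$, such that the following hold.*

(a) *On the support of $\mu^c_{j,T}$, all rows lie in $H_j$ and the rows in $T$ are monic.*

(b) *The transforms of $\mu^c_{j,T}$ and $\mu^c$ agree wherever $\operatorname{rk}W\le c-j$.*

(c) *For each nonconstant $\ell$, the $\ell$-marginal $\pi^c_\ell$ of $\mu^c$ is a probability distribution, and its nonzero values are at least $1/K$.*

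(d) *For each nonconstant $\ell$ and $j\le c$, there is $T$ such that $\pi^j_\ell(\ell'Z)>0$ on the support of $\mu^c_{j,T}$.*

*Proof.* Start from (3.5) with $h=3^c$ and width $2C+1-c$, and apply Lemma 3.4 repeatedly. After $c-j$ steps we have a $(3^j,c-j)$-family of width $2C+1-j$. Pad its measures with zero columns so that their rows lie in $H_j$, and call them $\mu^c_{j,T}$. Put $\mu^c:=\mu^c_{0,\emptyset}$.

The transforms are bounded by

$$2^c\,p^{c(c+1)/2}\,3^{3^c}\le p^{3\cdot3^c}\le p^k.$$

The statement on the mass, and properties (a) and (b), follow from Definition 3.3 and (3.6).

The Fourier coefficient of $\pi^c_\ell$ at a row vector $w$ is $\widehat{\mu^c}(\ell w)$. Since $\operatorname{rk}(\ell w)\le1$, (3.6) shows that it can be read off from (3.5). There are two cases.

- If $\ell$ is constant apart from at most $3^c$ entries, then $\pi^c_\ell$ is the law of $\sum_i\overline\ell_iy_i$, where the $y_i$ are independent uniform monic vectors of $H_c$.
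- Otherwise $\pi^c_\ell$ is uniform on $H_c$.

This proves (c). For (d), consider the same two cases for $\pi_\ell^j$. Take $T=\operatorname{supp}\overline\ell$ in the first case and $T=\emptyset$ in the second. The claim follows from (a), since $\ell'Z=\overline\ell{}'Z$ on $\mathcal E_L$ in the first case. $\square$

### 3.4. Proof of Proposition 3.2

We mix the measures $\mu^c$ with geometric weights, and average over a set of translations with small Fourier coefficients. Such a set is found at random, as in Alon and Roichman [1].

*Step 1: construction, and property* (a). Choose a list of $p^{24k}$ independent uniform matrices $\Sigma\in\mathcal E_L$. We require two things of this list.

(i) Whenever $\operatorname{rk}W\ge1$, the average of $\zeta^{\langle W,\Sigma\rangle}$ over the list has modulus at most $p^{-11k}$.

(ii) A sum of $k$ rows selected from the listed matrices, with repetitions allowed, lies in $H_0$ only if the selection consists of the $k$ rows of one matrix.

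In (i), each $\langle W,\Sigma\rangle$ is uniform on $\mathbb F$. By Hoeffding's inequality [7], (i) fails with probability at most $4K\exp(-p^{2k}/4)<1/2$.

In (ii), consider any other selection. For some matrix, the multiplicities of its rows are not all equal, and since $k<p$ they are not all equal modulo $p$. The sum is then uniform on $\mathbb F^L$. So (ii) fails with probability at most $(kp^{24k})^kp^{2C+1-L}<1/2$.

Fix a list satisfying (i) and (ii). Let $Y$ consist of all sums of a row of a listed matrix and a monic vector of $H_0$. If $k$ elements of $Y$ had sum zero, then by (ii) so would their monic parts. This is impossible, which proves (a).

For a measure $\mu$, write $\mu^\Sigma(Z):=\mu(Z-\Sigma)$. Put $\theta:=V^{-2/C}$ and

$$\nu:=p^{-24k}\sum_\Sigma\ \sum_{c=C}^{2C}\theta^{2C-c}\,(\mu^c)^\Sigma.\tag{3.8}$$

The mass of $\nu$ is at least 1.

*Step 2: Fourier estimates.* For any measure $\mu$ on $\mathcal E_L$, Fourier inversion gives

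$$\mu[f,g]=\sum_W\widehat\mu(W)\,\chi_W,\qquad\chi_W:=\mathbb E\big[f(U)g(\Xi)\zeta^{-\langle U'W,\Xi\rangle}\big],\tag{3.9}$$

where $W$ runs over the $Kp^{-L}$ classes. Every measure used below has its transform bounded by $2(C+1)p^k\le p^L$. Hence it satisfies $\sum_W|\widehat\mu(W)|\le K$.

Average first over $\Xi$, and then apply the Cauchy–Schwarz inequality and Parseval's identity, as in Lindsey's lemma (see [4]). This gives

$$|\chi_W|^2\le\mathbb E[f^2]\ \mathbb E[g^2]\ \max_X\Pr\big[f(U)\ne0,\ U'W=X\big].\tag{3.10}$$

The matrix $U'W$ is uniform on a set of size $V^{\operatorname{rk}W}$. So the last factor is at most $V^{-\operatorname{rk}W}$. If $\ell'U$ is constant on the support of $f$, it is at most $V^{-\operatorname{rk}(\ell,W)}$.

*Step 3: property* (b). Write $f=\sum_if_i$, according to the first index $i$ with $u_i=u$. Define $\nu_i$ by (3.8), with $\mu^c_{0,\{i\}}$ in place of $\mu^c$.

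By Lemma 3.5(a), $z_i\in Y$ on the support of $\nu_i$. Hence $\nu_i[f_i,g]=0$. By Lemma 3.5(b), the transform of $\nu-\nu_i$ vanishes wherever $\operatorname{rk}W\le C$. Therefore

$$|\nu[f,g]|\le kKV^{-(C+1)/2}\le V^{-C/2}.$$

It remains to prove (c). By bilinearity, we may assume that $f,g$ are the indicators of nonempty sets $\mathcal U,\mathcal G$. Put $v:=\Pr[\mathcal U]\Pr[\mathcal G]$. We first treat two special kinds of set $\mathcal U$.

*Step 4: one combination of rows is fixed.* Suppose that $\ell'U=u_0$ on $\mathcal U$, for some nonconstant $\ell$. We claim that

$$\nu[f,g]\ge-K^4V^{-2+6/C}.\tag{3.11}$$

It suffices to prove this for the inner sum in (3.8), with $\Sigma$ fixed. Split $\mathcal G$ into at most $p^L$ parts according to the value of $z:=u_0\Xi-\ell'\Sigma$, and let $g,v$ refer to one part.

In (3.9) for $(\mu^c)^\Sigma$, the classes $\ell w$ contribute exactly $p^L\pi^c_\ell(z)v$. Every other class has $\operatorname{rk}(\ell,W)\ge2$. So

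$$(\mu^c)^\Sigma[f,g]=p^L\pi^c_\ell(z)\,v+\varepsilon_c,\qquad|\varepsilon_c|\le K\sqrt v/V.$$

The main terms are nonnegative. We bound the weighted error $\theta^{2C-c}\varepsilon_c$ in three cases.

- Suppose $c\le C+2$. Then $\theta^{2C-c}\le\theta^{C/2}=1/V$, so the weighted error is at least $-KV^{-2}$.

- Suppose $c\ge C+3$ and $\pi^{c-3}_\ell(z)=0$. Take $T$ from Lemma 3.5(d) with $j=c-3$. Then $\mu^c_{c-3,T}$ vanishes wherever $\ell'Z=z$, so $(\mu^c_{c-3,T})^\Sigma[f,g]=0$. Its transform agrees with that of $\mu^c$ wherever $\operatorname{rk}W\le3$. Hence $\pi^c_\ell(z)=0$, and (3.10) gives $|\varepsilon_c|\le KV^{-2}$.

- Suppose $c\ge C+3$ and $\pi^{c-3}_\ell(z)>0$. Add to the weighted error the weighted main term of index $c-3$. By Lemma 3.5(c), the result is at least
$$\theta^{2C-c}\Big(\frac{\theta^3v}K-\frac{K\sqrt v}V\Big)\ge-K^3\theta^{-3}V^{-2}.$$

Each main term is used at most once. Summing over $c$ and over the parts proves (3.11), because $(C+1)p^L\le K$.

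*Step 5: no combination of rows is concentrated.* Put $\delta:=V^{-1/k}$, and note that $p^L\le\delta^{-1/4}$. Call $\mathcal U$ *spread* if, for every nonconstant $\ell$, no value of $\ell'U$ is taken on more than a fraction $\delta$ of $\mathcal U$. We claim that, if $\mathcal U$ is spread, then

$$\nu[f,g]\ge-2K^2V^{-2}.\tag{3.12}$$

For a column $\xi\in\mathbb F^d$, let $\phi_\ell(\xi)$ be the average of $\zeta^{-\ell'U\xi}$ over $\mathcal U$. By Parseval's identity, the mean of $|\phi_\ell|^2$ is at most $\delta$. So $|\phi_\ell|>\delta^{1/4}$ on at most a fraction $\delta^{1/2}$ of $\mathbb F^d$.

Call $\Xi$ *bad* if, for some nonconstant $\ell$, there are $8k$ linearly independent $w\in\mathbb F^L$ with $|\phi_\ell(\Xi w')|>\delta^{1/4}$. Linearly independent vectors have independent uniform images under $\Xi$. Thus

$$\Pr[\Xi\text{ is bad}]\le p^k\big(p^L\delta^{1/2}\big)^{8k}\le p^kV^{-2}.$$

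If $\Xi$ is not bad, then for every nonconstant $\ell$,

$$\sum_w|\phi_\ell(\Xi w')|\le p^{8k-1}+p^L\delta^{1/4}\le p^{8k}.$$

Every class with $\operatorname{rk}W=1$ contains a matrix $\ell w$, and $|\widehat\nu(\ell w)|\le(C+1)p^{-10k}$ by (i). There are at most $p^k$ choices of $\ell$. Separating the bad $\Xi$ from the others, we see that these classes contribute to (3.9) at most

$$(C+1)p^{-k}v+Kp^kV^{-2}\le v/2+K^2V^{-2}$$

in absolute value.

The zero class contributes at least $v$. The classes with $\operatorname{rk}W\ge2$ contribute at most $K\sqrt v/V$ in absolute value. Since $v/2-K\sqrt v/V\ge-K^2V^{-2}$, we obtain (3.12).

*Step 6: property* (c). Let $\mathcal U$ be arbitrary. As long as the remaining set has probability above $V^{-2}$ and is not spread, remove from it a level set of some $\ell'U$ that witnesses this.

Each removal takes away more than a fraction $\delta$ of what remains. So we end with a partition of $\mathcal U$ into at most

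$$2+2\delta^{-1}\ln V\le2+2kV^{2/k}\le V^{3/k}$$

parts. Each removed part satisfies (3.11). The last part either satisfies (3.12), or has probability at most $V^{-2}$ and so contributes at least $-KV^{-2}$ by (3.9). Hence

$$\nu[f,g]\ge-V^{3/k}K^4V^{-2+6/C}\ge-V^{-2+6/C+103/k}\ge-V^{-2+7/C}.\qquad\square$$

### 3.5. Binomial ideals

We return to ideal membership, for the knapsack equation with right-hand side $B$. A *binomial* here is a difference of two monomials.

A *sign-free Farkas lemma of degree $\kappa$* consists of a binomial $f$ and sets $\mathcal B_1,\dots,\mathcal B_B$ of binomials in $\mathbb R[z_1,\dots,z_t]$ with the following property. For every $J\subseteq\{1,\dots,B\}$, the number $B$ is a nonnegative integral combination of the elements of $J$ if and only if

$$f=\sum_{a\in J}\ \sum_{g\in\mathcal B_a}Q_{a,g}\,g\tag{3.13}$$

for some real polynomials $Q_{a,g}$ with $\deg(Q_{a,g}\,g)\le\kappa$. With sign constraints, (1.1) achieves $t=1$ and $\kappa=B$.

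**Corollary 3.6.** *Let $B\to\infty$.*

(a) *For every fixed $\gamma\ge1$, the least number $t$ of indeterminates in a sign-free Farkas lemma of degree at most $B^\gamma$ is $\Theta(\log\log B)$.*

(b) *The smallest monotone switching network, and the smallest monotone formula, deciding whether $J\subseteq\{1,\dots,B\}$ is feasible both have size $B^{\Theta(\log\log B)}$.*

*Proof.* A monotone formula is a series-parallel switching network. So (b) follows from §2.2(c), Proposition 2.2 and Theorem 3.1(b).

For (a), comparing coefficients in (3.13) gives the flow equations of a graph on at most $(\kappa+1)^t$ monomials. After merging parallel edges within each block, it has at most $B(\kappa+1)^{2t}$ edges. By (b), $t=\Omega(\log\log B)$.

Conversely, take the first network of Proposition 2.2, contract the edges of block 0, and delete loops. Label its nodes by distinct monomials of degree $B$. There are at least $(B/t)^{t-1}$ such monomials, so $t=O(\log\log B)$ suffices. Let $\mathcal B_a$ consist of the differences of labels along the edges in block $a$, and let $f$ be the difference of the labels of the terminals. With $\kappa=B$, identity (3.13) is exactly the system of flow equations. $\square$

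## 4. Conclusion

Among totally unimodular disaggregations of the master problem, with $m$ fixed and $b=(B,\dots,B)$, Lasserre's system has essentially the fewest sign constraints possible at size polynomial in $N$. Any saving by a fixed power of $N$ forces $N^{\Omega(\log\log N)}$ variables, and $N^{O(\log\log N)}$ variables are enough to remove the sign constraints altogether.

Two questions remain. We have not proved a superpolynomial bound for systems with unrestricted subdeterminants, although one is known for directed reachability [11, 14]. Also, our lower bound uses a matrix with many columns, and the trade-off for $n$ much smaller than $N$ is not determined here.
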